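\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\none}[1]{\|#1\|_1}
\newcommand{\ntwo}[1]{\|#1\|_2}

\title{Telling Two Distributions Apart:\\ How Much Can the Common Part Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study how to decide which of two black-box distributions $P$ and $Q$ produced a test sample, after the same distribution $C$ has been mixed into both, so that only a known fraction $\alpha\le1/2$ of the samples is genuine. Suppose that $s$ clean samples suffice, with constant error, for some class of pairs. We determine up to constant factors how many contaminated samples are needed, in the worst case over all such classes and with no limit on running time. The answer is $s/\alpha^2$ if $C$ is a mixture of $P$ and $Q$ with known weights, $s^2/\alpha^2$ if $C$ can be sampled separately, and $s^3\log(1/\alpha)/\alpha^2$ if $C$ is arbitrary and unknown. For classes closed under relabeling, the last answer becomes $s^{5/2}/(\alpha^2\sqrt{\log s})$.

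We also find the hardest common part for weakly disjoint distributions with a given difference $\Delta$, where $\none\Delta\le1$, the labels are unknown and the domain size is unrestricted. Up to a constant factor, the sample complexity is the positive root $N$ of $\sum_i(\cosh(N\Delta_i)-1)=\sqrt N$.
\end{abstract}

\section{Introduction}
Two sources of data often share most of their mass. They may sit on the same background, leak into each other, or be padded with decoys on purpose. The shared mass says nothing about which source is which, yet it can make them much harder to tell apart. Two uniform distributions on unknown disjoint subsets of $[n]$ are told apart with $O(\sqrt n)$ samples. After suitable common elements are added, $\Omega(n^{2/3})$ samples are needed~\cite{batu,valiant}.

Even Dar and Sandler~\cite{eds} isolated this structure in their \emph{weakly disjoint} pairs, which consist of a common part and a disjoint part. They posed the distinguishability problem for an arbitrary class of pairs, and bounded its complexity, under technical conditions, in terms of $\ntwo{P+Q}/\ntwo{P-Q}^2$. The common part enters only through the numerator. This suggests the following question. If a class can be told apart with $s$ samples, by whatever method, how much harder can a common part make it?

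It is not obvious that there is any polynomial bound. The algorithm for clean data may be Gaussian elimination, which one bad sample ruins, and a batch of $s$ samples is clean only with probability $\alpha^s$. Nor can we learn $P$ and $Q$ first, since the cost of learning is not bounded in terms of $s$.

\paragraph{Our Contribution}
We show that the cost is always polynomial, and we determine it in five settings. Each entry below is an upper bound for every class of the given kind that has clean complexity at most $s$ at constant error. Each is attained, up to a constant factor, by some class (the last one for $\alpha\ge s^{-2}$).
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Class & Added common part & Samples\\
\hline
any & mixture of $P,Q$, known weights & $s/\alpha^2$\\
any & any, with its own black box & $s^2/\alpha^2$\\
any & any & $s^3\log(1/\alpha)/\alpha^2$\\
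closed under relabeling & any & $s^{5/2}/(\alpha^2\sqrt{\log s})$\\
same, weakly disjoint & avoids the disjoint part & $(s/\alpha)^{4/3}$\\
\hline
\end{tabular}
\end{center}
The last row follows from a characterization of the worst common part for each individual difference $P-Q$.

To our knowledge, earlier results on contamination concern particular testing problems. Aliakbarpour, Kumar and Rubinfeld~\cite{akr} treat identity and closeness when the noise is known or can be sampled. Black and Ye~\cite{by} allow arbitrary noise, together with queries that verify samples. Gerber and Polyanskiy~\cite{gp} study distinguishability, under the name likelihood-free hypothesis testing, for four nonparametric classes, including robustness in $L^2$. For a single known pair, a quadratic loss reflects the classical gap between Hellinger and total variation distance; see~\cite{vpj} for finer results. Sources that leak into each other form the label noise model of~\cite{bfhps}. The factor $1/\alpha^2$ is familiar from learning with noisy labels~\cite{al}, but there it multiplies a measure of the size of the class. In our first row it multiplies the clean complexity itself.

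For classes closed under relabeling, our benchmark $s$ is that of Acharya et al.~\cite{acharya}. They compare it with algorithms that do not know the pair but receive clean data. The instance-wise bounds of~\cite{dk,lcs} fix one distribution and take the worst difference, whereas we fix the difference and take the worst common part. For flat differences our formula recovers the rate $n^{2/3}/\eps^{4/3}$ of Chan et al.~\cite{cdvv}.

Two tools may be useful elsewhere. The first shows that noisy labels are at least as informative as a small fraction of exact labels, provided that the competing hypothesis is independence. The second describes how an arbitrary symmetric algorithm reacts to one additional sample.

\paragraph{Paper Overview}
Section~\ref{sec:problem} defines the problems and Section~\ref{sec:results} states the theorems. Section~\ref{sec:prelim} sets up the tools. Upper bounds are proved in Section~\ref{sec:alg} and lower bounds in Section~\ref{sec:lower}. Two lemmas are proved in the appendix.

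\section{Problem Formulation}\label{sec:problem}
All distributions are on a finite domain $[n]$, and all implied constants are universal. A \emph{class} $\cP$ is any set of ordered pairs of distributions.

\begin{problem}[Distinguishability~\cite{eds}]
A pair $(P,Q)\in\cP$ is unknown. Given $s$ training samples from each of $P$ and $Q$, and $s$ test samples from $T\in\{P,Q\}$, answer ``first'' if $T=P$ and ``second'' if $T=Q$.
\end{problem}

Let $D_\delta(\cP)$ be the least $s$ for which some randomized algorithm errs with probability at most $\delta$ in every case, and let $D=D_{1/3}$. Unlike~\cite{eds}, we treat the error as a parameter and require nothing outside $\cP$. For $\delta\le1/3$, the majority of $r$ runs errs with probability at most $(4\delta(1-\delta))^{r/2}\le\delta^{r/20}$. So replacing $\delta$ by a fixed power of $\delta$ costs a constant factor.

\begin{problem}[Distinguishability with an added common part]
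Let $\alpha\in(0,1/2]$ be known. Solve distinguishability for the pairs
\[
P'=\alpha P+(1-\alpha)C,\qquad Q'=\alpha Q+(1-\alpha)C,
\]
where $(P,Q)\in\cP$ and the distribution $C$ may depend on $(P,Q)$. The test distribution is denoted by $T'$.
\end{problem}

We will also use a strong form of closeness testing. A \emph{labeled sample} of size $m$ from $(P,Q)$ consists of independent pairs $(x_i,\sigma_i)$, where $\sigma_i$ is a fair bit and $x_i$ is drawn from $P$ if $\sigma_i=0$ and from $Q$ otherwise. A \emph{label test of level $\eta$} is a function $\phi:[n]^m\times\{0,1\}^m\to[0,1]$ such that $2^{-m}\sum_\sigma\phi(x,\sigma)\le\eta$ for every $x$. Its \emph{miss probability} on $(P,Q)$ is $\E[1-\phi]$ on a labeled sample.

A label test solves distinguishability. Build a labeled sample from $(P,T)$ and answer ``second'' with probability $\phi$. The two errors are at most the level and the miss probability. In the other direction, closeness is reduced to distinguishability in~\cite{eds} with logarithmically many repetitions. We use the following version, which avoids them. Its proof is in Appendix~\ref{app:label}.

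\begin{lemma}\label{lem:label}
If $m\ge8D_\delta(\cP)$ and $0<\eta<1$, then there is a label test of level $\eta$ on $m$ points whose miss probability on every pair in $\cP$ is at most $(2\delta+6e^{-m/32})/\eta$.
\end{lemma}

\section{Results}\label{sec:results}
We call a bound \emph{tight} if, for every $s$ above a universal constant and every $\alpha\in(0,1/2]$, some class of the stated kind with $D(\cP)\le s$ attains it up to a constant factor.

If $C=(P+Q)/2$, then the parameter of~\cite{eds} is multiplied by exactly $1/\alpha^2$. Our first theorem says that no class does worse than this predicts.

\begin{theorem}\label{thm:mix}
Let $C=\theta P+(1-\theta)Q$, where $\theta\in[0,1]$ is known. For every class $\cP$ and every $\delta\le1/3$, the contaminated pairs can be told apart with error $\delta$ from
\[
O\big((D_\delta(\cP)+\log(1/\delta))/\alpha^2\big)
\]
samples. For $\theta=1/2$ and $\delta=1/3$, the resulting bound $O(s/\alpha^2)$ is tight.
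\end{theorem}

In the remaining theorems the error is $1/3$.

\begin{theorem}\label{thm:box}
If $D(\cP)\le s$, and $C$ is arbitrary but the algorithm may also sample from it, then $O(s^2/\alpha^2)$ samples suffice. This is tight, even if $C$ is known.
\end{theorem}

\begin{theorem}\label{thm:any}
If $D(\cP)\le s$, and $C$ is arbitrary and unknown, then
\[
O\big(s^3\log(1/\alpha)/\alpha^2\big)
\]
samples suffice. This is tight.
\end{theorem}

These theorems do not bound the running time. The tight class for Theorem~\ref{thm:mix} is solved by Gaussian elimination, while its contaminated version is the decision form of learning parity with noise. So an efficient general reduction is unlikely.

Write $\Pi(P,Q)$ for the class of all $(\pi P,\pi Q)$, where $\pi$ is a permutation of the domain. A class is \emph{closed under relabeling} if it is a union of such classes.

\begin{theorem}\label{thm:perm}
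Let $\cP$ be closed under relabeling, with $D(\cP)\le s$ and $s\ge2$. If $C$ is arbitrary and unknown, then
\[
O\Big(\frac{s^{5/2}}{\alpha^2\sqrt{\log s}}\Big)
\]
samples suffice, for an algorithm that depends only on $s$ and $\alpha$. This is tight, even for classes of the form $\Pi(P,Q)$.
\end{theorem}

\begin{definition}[\cite{eds}]
A pair $(P,Q)$ is weakly disjoint if $p_iq_i=0$ whenever $p_i\ne q_i$. The elements with $p_i\ne q_i$ are called disjoint, and the others are called common.
\end{definition}

Let $\Delta\ne0$ be a vector with $\sum_i\Delta_i=0$ and $\none\Delta\le1$. Define $N^*(\Delta)$ to be the positive root of
\[
\sum_i\big(\cosh(N\Delta_i)-1\big)=\sqrt N .
\]
The ratio of the left side to the right side increases from $0$ to $\infty$, and it is below $1$ at $N=1$. So the root is unique and exceeds $1$.

\begin{theorem}\label{thm:wd}
Let $\Delta$ be as above.
\begin{enumerate}
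\item[(a)] Given only a number $N\ge N^*(\Delta)$, Algorithm~\ref{alg:pure} uses $O(N)$ samples and tells apart every weakly disjoint pair whose difference is $\Delta$, up to relabeling and zero entries.
\item[(b)] On a large enough domain there is a weakly disjoint pair with $P-Q=\Delta$, padded with zeros, such that $D(\Pi(P,Q))=\Omega(N^*(\Delta))$.
\end{enumerate}
\end{theorem}

No condition on the $\ell_3$ or $\ell_\infty$ norms is needed. If $\Delta$ has $2r$ entries $\pm\eps/r$ and $\eps\ge1/r$, then $N^*=\Theta(r^{2/3}/\eps^{4/3})$. If it has two entries $\pm\eps$, then $N^*=\Theta(\eps^{-1}\log(1/\eps))$.

\begin{corollary}\label{cor:wd}
Let $\cP$ be a class of weakly disjoint pairs, closed under relabeling, with $D(\cP)\le s$. If $C$ is unknown but vanishes on the disjoint elements, then $O((s/\alpha)^{4/3})$ samples suffice. This is tight for $\alpha\ge s^{-2}$.
\end{corollary}

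\section{Preliminaries}\label{sec:prelim}
\subsection{Comparing two ways of observing a sample}
The affinity of two distributions is $B(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$. It does not decrease when a channel is applied to both, and it satisfies
\[
1-\TV\le B\le\sqrt{1-\TV^2},\qquad 1-B\le\chi^2/2 .
\]
If some test between $\mu$ and $\nu$ has both errors at most $\eta$, then $B\le2\sqrt\eta$. Conversely, some test has errors that sum to at most $B$.

The randomized tests on $N$ samples form a compact convex set, on which every error probability is affine. Suppose that for each finitely supported prior on the instances, some test has average error at most $\delta$. Then, by the minimax theorem and compactness, one test has error at most $\delta$ on all instances. The same holds for the miss probability of label tests of a given level.

We write $uW$ for the output law of a channel $W$ on the input law $u$. The next lemma follows the usual tensorization argument for less noisy channels (see~\cite{pw}).

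\begin{lemma}\label{lem:compare}
Let $V,W$ be finite channels on a set $\Theta$, and let $\mu,\nu$ be distributions on $\Theta^N$. Suppose that $B(uW,vW)\le\kappa B(uV,vV)$ holds either
(i) for all $u$ and $v$, or
(ii) for all $u$ and one fixed $v$, where $\nu=v^N$.
Then $B(\mu W^N,\nu W^N)\le\kappa^NB(\mu V^N,\nu V^N)$.
\end{lemma}
\begin{proof}
Replace $W$ by $V$ one coordinate at a time. At coordinate $i$, let $o$ denote the outputs at all other coordinates. Let $\mu(o),\nu(o)$ be its two probabilities, and let $u_o,v_o$ be the two conditional laws of the $i$th input. The affinity before the replacement is
\[
\sum_o\sqrt{\mu(o)\nu(o)}\,B(u_oW,v_oW),
\]
and afterwards it is the same sum with $V$. In case (ii) we have $v_o=v$. So in both cases the first sum is at most $\kappa$ times the second. \qed
\end{proof}

\subsection{The effect of one more sample on a symmetric algorithm}\label{sec:sym}
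Fix $(P,Q)$ and put $\Delta=P-Q$. For $t\in[0,1]$ let $T=tP+(1-t)Q$, and draw $\Poi(m)$ samples from each of $P$, $Q$ and $T$. The \emph{signature} $\xi_i$ of element $i$ is the triple of its counts. The signatures are independent. The total count $|\xi_i|$ is Poisson with mean
\[
\Lambda_i=m(p_i+q_i+T_i)\le2m(p_i+q_i).
\]
Let $\cS$ be the multiset of nonzero signatures. We ignore elements with $p_i=q_i=0$.

There is a constant $c_0\ge3$ such that, for every $m\ge c_0D(\Pi(P,Q))$, some algorithm for $\Pi(P,Q)$ has error at most $1/4$ on these Poisson samples. Let it first shuffle each sample and permute the domain at random. Its probability of answering ``first'' is then a function $g(\cS)\in[0,1]$. We set $g=0$ on multisets with more than $n$ members.

Let $\ee=(0,0,1)$. Let $G_i$ be the expected change in $g$ when $\xi_i$ is replaced by $\xi_i+\ee$. Let $G_*=\E[g(\cS\cup\{\ee\})-g(\cS)]$, which is the effect of a test sample at a new element. For $X\sim\Poi(\lambda)$ and bounded $f$ we have $\frac{d}{d\lambda}\E f(X)=\E[f(X+1)-f(X)]$. As $\E g$ grows by at least $1/2$ from $t=0$ to $t=1$, and $\sum_i\Delta_i=0$, we get
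\begin{equation}\label{eq:path}
\frac12\le m\int_0^1\sum_i\Delta_i\,(G_i-G_*)\,dt .
\end{equation}
The next lemma says that, up to a vector of bounded norm, an additional sample matters only when it lands on an unseen element. Its proof is in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
For $0<t<1$ and $\tau=\min(t,1-t)$,
\[
\sum_i\big(G_i-e^{-\Lambda_i}G_*\big)^2\le\frac2\tau,
\qquad
G_*^2\sum_ie^{-\Lambda_i}\min(1,\Lambda_i)\le\frac2\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:dich}
Let $m\ge c_0D(\Pi(P,Q))$. Then either $\ntwo\Delta\ge m^{-1.1}/32$, or there is a set $H$ with $|H|\le20m/\ln m$ and $\sum_{i\in H}|\Delta_i|\ge1/(4m)$.
\end{lemma}
\begin{proof}
Let $H=\{i:m(p_i+q_i)>(\ln m)/10\}$, so that $|H|\le20m/\ln m$. Write
\[
G_i-G_*=(G_i-e^{-\Lambda_i}G_*)-(1-e^{-\Lambda_i})G_* .
\]
On $H$, bound the last term by $|G_*|\le1$. Outside $H$ we have $\Lambda_i\le(\ln m)/5$, so
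\[
(1-e^{-\Lambda_i})^2\le\min(1,\Lambda_i)\le m^{1/5}e^{-\Lambda_i}\min(1,\Lambda_i).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:sym}, the integrand of~\eqref{eq:path} is at most
\[
\sum_{i\in H}|\Delta_i|+(1+m^{1/10})\sqrt{2/\tau}\,\ntwo\Delta .
\]
Since $\int_0^1\sqrt{2/\tau}\,dt=4$, we obtain $\frac12\le m\sum_{i\in H}|\Delta_i|+8m^{1.1}\ntwo\Delta$. One of the two terms is at least $1/4$. \qed
\end{proof}

\section{Algorithms and Analysis}\label{sec:alg}
\subsection{Sources that leak into each other}
We prove the upper bound of Theorem~\ref{thm:mix}. A noisy label cannot be turned into an exact one, even with small probability. Indeed, a binary channel with positive entries never dominates a nontrivial erasure channel in the sense of Lemma~\ref{lem:compare}(i) with $\kappa=1$: the inequality fails for inputs close to a point mass. Lemma~\ref{lem:label} lets us test against independent labels, and for this the weaker condition (ii) is enough.

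\paragraph{Comparing noise with erasure}
Write $P'=aP+(1-a)Q$ and $Q'=bP+(1-b)Q$, where $a-b=\alpha$. Let $\beta=(a+b)/2$, $\bar\beta=1-\beta$ and $v=(\beta,\bar\beta)$. Both $\beta$ and $\bar\beta$ are at least $\alpha/2$, so $\beta\bar\beta\ge\alpha/4$.

A labeled point $(x,y)$ from $(P',Q')$ can be generated as follows. Draw a hidden bit $z\sim v$. Draw $x$ from $P$ if $z=0$ and from $Q$ otherwise. Obtain $y$ from $z$ through the channel
\[
W(0\mid0)=\frac a{2\beta},\qquad W(0\mid1)=\frac{1-a}{2\bar\beta}.
\]
Let $V$ reveal $z$ with probability $p=\alpha^2/(16\beta\bar\beta)\le1$, and erase it otherwise. For $u=(\beta+t,\bar\beta-t)$ we have $uW=(\frac{1+r}2,\frac{1-r}2)$, where $r=t\alpha/(2\beta\bar\beta)$. In particular $vW$ is uniform. Since $\chi^2(u\|v)=t^2/(\beta\bar\beta)$,
\begin{align}
B(uW,vW)&=\frac{\sqrt{1+r}+\sqrt{1-r}}2\le1-\frac{r^2}8=1-\frac p2\chi^2(u\|v)\notag\\
&\le1-p+pB(u,v)=B(uV,vV).\label{eq:twopoint}
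\end{align}

\paragraph{Testing with erased labels}
Amplify the clean algorithm to error $\delta^{12}$, and choose $m=O(D_\delta(\cP)+\log(1/\delta))$ so that $m\ge8D_{\delta^{12}}(\cP)$ and $e^{-m/32}\le\delta^{12}$. Lemma~\ref{lem:label} gives a label test $\phi_0$ for $\cP$ on $m$ points, with level $\delta^5$ and miss probability at most $8\delta^7\le\delta^5$. Let $N=\lceil16m/\alpha^2\rceil$.

Fix a finitely supported prior on $\cP$. Draw a pair from it, and then draw $N$ points $x$ with hidden bits $z$ as above. Let $\mu_x$ be the conditional law of $z$ given $x$. We compare this true law with a reference law, under which $x$ has the same distribution but $z\sim v^N$ is independent of $x$.

Suppose that we see $x$ and the output of $V^N$. Keep each revealed $0$ with probability $\bar\beta$ and each revealed $1$ with probability $\beta$. Every position is kept with probability $\alpha^2/8$, so at least $m$ are kept except with probability $e^{-m/4}\le\delta^5$. Under the true law, the kept points form a labeled sample from $(P,Q)$. Under the reference law, their labels are fair bits independent of $x$. Applying $\phi_0$ to the first $m$ of them separates the two laws with both errors at most $2\delta^5$. By~\eqref{eq:twopoint} and Lemma~\ref{lem:compare}(ii), applied for each $x$,
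\[
\E_xB(\mu_xW^N,v^NW^N)\le\E_xB(\mu_xV^N,v^NV^N)\le2\sqrt{2\delta^5}\le\delta^{3/2}.
\]

\paragraph{The test for noisy labels}
Let $\phi(x,y)=1$ if $(\mu_xW^N)(y)\ge2^{-N}/\delta$, and let $\phi(x,y)=0$ otherwise. This is a label test of level $\delta$. Where $\phi=0$, we have
\[
(\mu_xW^N)(y)\le\delta^{-1/2}\sqrt{(\mu_xW^N)(y)\,2^{-N}} .
\]
So the average miss probability on the contaminated pairs is at most $\delta^{-1/2}\delta^{3/2}=\delta$. By the minimax theorem, one label test of level $\delta$ has miss probability at most $\delta$ on all of them. It solves distinguishability with $N$ samples. \qed

\subsection{A common part that can be sampled}
We prove the upper bound of Theorem~\ref{thm:box}. An instance consists of $C$ and the triple $(R_1,R_2,R_3)=(P,Q,T)$. Put $R'_j=\alpha R_j+(1-\alpha)C$. Fix two finitely supported priors, one on instances with $T=P$ and one on instances with $T=Q$. Let $\Theta$ be the union of their supports. Let $\mu$ and $\nu$ be the laws on $\Theta^N$ obtained by drawing one instance from the respective prior and repeating it $N$ times.

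We use three channels on $\Theta$.
\begin{itemize}
\item $S$ outputs a uniform $j\in\{1,2,3\}$ and a sample of $R_j$.
\item $V$ runs $S$ with probability $p\le1/2$, and outputs an erasure otherwise.
\item $W$ outputs a uniform $j$, a fair bit, and a sample of $R'_j$ or of $C$ according to that bit.
\end{itemize}
The algorithm can simulate $W$.

For distributions $u,v$ on $\Theta$, let $d_j$, $d'_j$ and $d$ be the differences between the $u$-average and the $v$-average of $R_j$, $R'_j$ and $C$. Then $\alpha d_j=d'_j-(1-\alpha)d$. Writing $x=\TV(uS,vS)=\frac16\sum_j\none{d_j}$, we get
\[
\TV(uW,vW)=\frac1{12}\sum_j\big(\none{d'_j}+\none d\big)\ge\frac{\alpha x}2 .
\]
Thus $B(uW,vW)\le e^{-\alpha^2x^2/8}$, while $B(uV,vV)\ge1-px\ge e^{-2px}$. Since $2px-\alpha^2x^2/8\le8p^2/\alpha^2$, Lemma~\ref{lem:compare}(i) applies with $\kappa=\exp(8p^2/\alpha^2)$.

Let $m$ be a large constant multiple of $s$, and set $N=\lceil8m^2/\alpha^2\rceil$ and $p=m/N$. Then $\kappa^N\le e$. The output of $V^N$ contains a binomial number of clean samples of each $R_j$, with mean $m/3$. So the amplified clean algorithm has both errors at most $10^{-3}$ on it. Hence
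\[
B(\mu W^N,\nu W^N)\le2e\sqrt{10^{-3}}<1/3,
\]
and some test on the output of $W^N$ has errors that sum to less than $1/3$. The two priors were arbitrary, so the minimax theorem completes the proof. \qed

\medskip
The proof used no relation between $R_1$, $R_2$ and $R_3$. The same bound therefore holds for every yes/no promise problem about a distribution that is solvable with $s$ clean samples.

\subsection{An arbitrary common part}
We prove the upper bound of Theorem~\ref{thm:any}. Write $Ph$ for the mean of a function $h$ under $P$. The common part cancels in $P'h-Q'h=\alpha(Ph-Qh)$, so we look for a function $h$ with a noticeable gap. We extract it by a hybrid argument, as in the reductions from learning to refutation~\cite{vadhan,kl}, and we try all guesses of which samples are genuine.

Let $F(X,Y,Z)$ be the probability that the clean algorithm answers ``first''. For $X,Y,Z,Z'\in[n]^s$ and $i\in[s]$, define
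\begin{equation}\label{eq:hybrid}
h(z)=F\big(X,Y,(Z_1,\dots,Z_{i-1},z,Z'_{i+1},\dots,Z'_s)\big).
\end{equation}

\begin{algorithm}[t]
\caption{Distinguishing with an arbitrary common part}\label{alg:any}
\noindent{\it Input:} Black boxes for $P',Q',T'$, the clean algorithm $F$, and $s,\alpha$.\\
{\it Output:} ``first'' or ``second''.\\
{\it Description:}
\begin{enumerate}
\item Repeat $60s$ times: draw $\ell=\lceil8s/\alpha\rceil$ samples from each of $P'$ and $Q'$. For every subsequence $(X,Z)$ of length $2s$ of the former, every subsequence $(Y,Z')$ of length $2s$ of the latter, and every $i$, add the function~\eqref{eq:hybrid} to a list $L$.
\item Using $O(s^2\alpha^{-2}\log|L|)$ fresh samples, estimate $P'h-T'h$ for all $h\in L$.
\item Answer ``second'' if and only if some estimate exceeds $\alpha/(12s)$.
\end{enumerate}
\end{algorithm}

Let $X,Z\sim P^s$ and $Y,Z'\sim Q^s$, and let $i$ be uniform. The hybrids telescope, so $\E[Ph-Qh]\ge1/(3s)$. Call $h$ \emph{good} if $Ph-Qh\ge1/(6s)$. Since $Ph-Qh\le1$, the function $h$ is good with probability at least $1/(6s)$.

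Consider one round of Algorithm~\ref{alg:any}. Each sample is genuine with probability $\alpha$. By the Chernoff bound, with probability at least $1/2$ both batches contain at least $2s$ genuine samples. Given this, the first $2s$ genuine samples in the two batches have laws $P^{2s}$ and $Q^{2s}$, and the algorithm tries these subsequences. So a round finds a good function with probability at least $1/(12s)$, and $L$ contains one except with probability $e^{-5}$.

We have $|L|\le60s^2\binom\ell{2s}^2$, and so $\log|L|=O(s\log(1/\alpha))$. By Hoeffding's inequality and a union bound, all estimates are within $\alpha/(13s)$ with probability at least $0.9$. If $T'=P'$, then all true values are zero. If $T'=Q'$, then a good function has true value at least $\alpha/(6s)$. The error is thus at most $0.1+e^{-5}$, and the number of samples is $O(s^3\log(1/\alpha)/\alpha^2)$. \qed

\subsection{Classes closed under relabeling}
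We prove the upper bound of Theorem~\ref{thm:perm}. We use the $\ell_2$ tester of~\cite[Theorem~2]{cdvv}: if two distributions have squared $\ell_2$ norms at most $b$, then $O(\sqrt b/\eps^2)$ samples decide whether they are equal or at $\ell_2$ distance at least $\eps$. By repetition we take its error to be $0.05$.

Let $m=c_0s$ and $k=\lceil20m/\ln m\rceil$. Lemma~\ref{lem:dich} applies to every pair in $\cP$, and $P'-Q'=\alpha\Delta$. We run two tests of $P'$ against $T'$, one for each alternative of the lemma. We answer ``second'' if either reports a difference.

The first is the $\ell_2$ tester with $b=1$ and $\eps=\alpha m^{-1.1}/32$. It uses $O(m^{2.2}/\alpha^2)$ samples.

The second uses the splitting step of Diakonikolas and Kane~\cite{dk}. Draw $\Poi(k)$ samples from each of $P'$ and $T'$, and let $n_i$ be the total count of element $i$. Split $i$ into $n_i+1$ equally likely pieces. Since $\E[1/(n_i+1)]\le1/(kp'_i)$, the split version of $P'$ has expected squared norm at most $1/k$, and likewise for $T'$. By Markov's inequality, with probability at least $0.9$ both squared norms are at most $30/k$ and $\sum_in_i\le60k$. (We give up if the sum is larger.) The set $H$ then has at most $61k$ pieces. So if $T'=Q'$ and the second alternative holds, the split distributions are at $\ell_2$ distance at least $\alpha/(4m\sqrt{61k})$. The $\ell_2$ tester detects this with $O(m^2\sqrt k/\alpha^2)$ samples.

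The total error is at most $0.2$. The second test dominates the cost, which is $O(s^{5/2}/(\alpha^2\sqrt{\log s}))$. \qed

\subsection{Weakly disjoint pairs}
We prove Theorem~\ref{thm:wd}(a). A common element that is seen $j$ times comes from only one source with probability $2^{1-j}$. We can therefore give such elements exponentially large weights and still keep the variance small.

\begin{algorithm}[t]
\caption{Distinguishing weakly disjoint distributions}\label{alg:pure}
\noindent{\it Input:} Black boxes for $P$ and $T$, and a number $N\ge N^*(\Delta)$.\\
{\it Output:} ``first'' or ``second''.\\
{\it Description:}
\begin{enumerate}
\item For a large constant $K$, draw $\Poi(KN)$ samples from each of $P$ and $T$. Let $n_i$ be the total count of $i$. Call $i$ \emph{pure} if it occurs in only one of the two samples.
\item Compute $S=\sum_{i:\,n_i\ge2}(4/3)^{n_i}\big(\mathbf 1[i\text{ is pure}]-2^{1-n_i}\big)$.
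\item Answer ``second'' if and only if $S>5\sqrt{KN}$.
\end{enumerate}
\end{algorithm}

If $p_i=T_i$, then given $n_i\ge2$ the term of $i$ has mean zero and variance at most $(16/9)^{n_i}2^{1-n_i}\le2\le n_i$. These terms are independent, so their sum has variance at most $2KN$. Its absolute value is at most $5\sqrt{KN}$ with probability at least $0.9$. This settles the case $T=P$.

Let $T=Q$, and put $x_i=N|\Delta_i|$. A disjoint element has $n_i\sim\Poi(Kx_i)$. If $n_i\ge2$, it is pure and contributes at least $\frac12(4/3)^{n_i}$. It suffices to show that these contributions total more than $10\sqrt{KN}$ with probability at least $0.9$. Since $\sum_i(\cosh x_i-1)\ge\sqrt N$, and $\cosh x-1\le x^2$ for $0\le x\le1$, one of two cases occurs.

\emph{Case 1: $\sum_ix_i^2\ge\sqrt N/2$.} Let $Y$ be the sum of $n_i(n_i-1)$ over the disjoint elements. Its mean is $y=K^2\sum_ix_i^2\ge K^2\sqrt N/2$, and its variance is
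\[
\sum_i\big(4K^3x_i^3+2K^2x_i^2\big)\le4y^{3/2}+2y .
\]
For large $K$ we have $Y\ge y/2$ with probability at least $0.9$. As $(4/3)^j\ge j(j-1)/6$ for all $j\ge0$, the total contribution is then at least $K^2\sqrt N/48$.

\emph{Case 2: $\sum_{i:\,x_i>1}e^{x_i}\ge\sqrt N/2$.} By Chebyshev's inequality, each of these elements has $n_i\ge Kx_i/2$ except with probability $4/K$. By Markov's inequality, the elements that do so carry at least half of the sum, except with probability $8/K$. For them $(4/3)^{n_i}\ge e^{Kx_i/8}\ge e^{K/8-1}e^{x_i}$. The total contribution is then at least $e^{K/8-1}\sqrt N/8$.

Both bounds exceed $10\sqrt{KN}$ for large $K$. Giving up when a Poisson sample size exceeds $2KN$ adds at most $2/K$ to the error. \qed

\section{Lower Bounds}\label{sec:lower}
\subsection{Making the average of the two sources uniform}
Let $U$ be the uniform distribution, and let $\langle f,f'\rangle$ be the inner product in $L^2(U)$. If $M=(P+Q)/2$ satisfies $\alpha M\le U$ pointwise, then we may choose
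\begin{equation}\label{eq:flat}
C=\frac{U-\alpha M}{1-\alpha},\qquad\text{which gives}\qquad P',Q'=U\pm\frac\alpha2(P-Q).
\end{equation}
This removes all information that $M$ carried. We then apply the standard second moment method, as in~\cite{paninski}.

\begin{lemma}\label{lem:second}
Let $f$ be a random function with $Uf=0$, and let $f'$ be an independent copy. Suppose that a class contains the pair of distributions with densities $1+\eps f$ and $1-\eps f$ relative to $U$, for every value of $f$. If
\[
\E\big(1+\eps^2\langle f,f'\rangle\big)^{3N}\le1.1,
\]
then $N$ samples do not suffice for it. In particular, if $f$ is uniform over $K$ orthogonal functions of norm at most $1$, then more than $\ln(K/10)/(3\eps^2)$ samples are needed.
\end{lemma}
\begin{proof}
Under either hypothesis, the expectation equals $1+\chi^2$, where $\chi^2$ is the divergence of the law of all $3N$ samples from $U^{3N}$. So the two hypotheses are within total variation distance $\sqrt{0.1}<1/3$. In the orthogonal case the expectation is at most $1+e^{3N\eps^2}/K$. \qed
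\end{proof}

We also use the fact that $d+5$ uniform vectors span $\mathbb F_q^d$ except with probability at most $q^{-5}$. This is a union bound over hyperplanes.

\paragraph{Tightness of Theorem~\ref{thm:mix}}
Let $d=s-5$. For $k\in\mathbb F_2^d$, put $f_k(u,v)=(-1)^{v+k\cdot u}$ on $\mathbb F_2^d\times\mathbb F_2$. Let $P_k$ and $Q_k$ have densities $1+f_k$ and $1-f_k$. With probability at least $31/32$, the $s$ samples from $P_k$ determine $k$, and then one test sample gives the answer. For $\theta=1/2$ the contaminated densities are $1\pm\alpha f_k$. The $f_k$ are orthonormal, so Lemma~\ref{lem:second} gives $\Omega(s/\alpha^2)$. \qed

\paragraph{Tightness of Theorem~\ref{thm:box}}
Let $\gamma=2/s$, and take the single pair $P=(1-\gamma,\gamma,0)$, $Q=(1-\gamma,0,\gamma)$. A test sample of size $s$ contains a disjoint element except with probability $e^{-2}$. For $C=(0,\frac12,\frac12)$ we have $\chi^2(P'\|Q')\le8\alpha^2\gamma^2$. Only the test samples depend on the hypothesis, so $\Omega(s^2/\alpha^2)$ of them are needed. \qed

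\paragraph{Tightness of Theorem~\ref{thm:any}}
Here the clean common part spells out a key that locates the disjoint part, and the added common part erases the key.

Let $q$ be the power of two with $q\le1/\alpha<2q$. Let $d=\lfloor s/300\rfloor\ge5$ and $\gamma=1/(100d)$. The domain consists of triples $(u,v,w)$, where $u\in\mathbb F_q^d$, $v\in\mathbb F_q$, and $w$ is a vector of signs indexed by $\mathbb F_q^d$. For a key $k\in\mathbb F_q^d$, let $H_k=\{(u,v,w):v=k\cdot u\}$. Let $f_k$ equal $0$ on $H_k$ and $w_k$ elsewhere. The $f_k$ have mean zero and are orthogonal, since the signs are independent under $U$. Define
\begin{align*}
P_k&=(1-\gamma)\,\Unif(H_k)+\gamma\,\Unif\{f_k=1\},\\
Q_k&=(1-\gamma)\,\Unif(H_k)+\gamma\,\Unif\{f_k=-1\}.
\end{align*}
The first $d+5$ training samples lie in $H_k$ and determine $k$, except with probability $0.02+1/32$. Among $300d$ test samples, one lies outside $H_k$ except with probability $e^{-3}$, and its sign $w_k$ gives the answer. Hence this class has $D\le s$.

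The density of $M$ is $(1-\gamma)q$ on $H_k$ and $\gamma q/(q-1)$ elsewhere, so $\alpha M\le U$. The choice~\eqref{eq:flat} gives the densities $1\pm\eps f_k$, where $\eps=\alpha\gamma q/(q-1)\le2\alpha\gamma$. There are $q^d$ keys, and $\ln q\ge\frac12\ln(1/\alpha)$. Lemma~\ref{lem:second} gives the lower bound
\[
\Omega\Big(\frac{d\ln q}{\alpha^2\gamma^2}\Big)=\Omega\Big(\frac{s^3\log(1/\alpha)}{\alpha^2}\Big).
\]
\qed

\paragraph{Tightness of Theorem~\ref{thm:perm}}
Let $r=\lfloor s/(2\ln s)\rfloor$ and $\gamma=3/s$. For a set $A\subset[2r]$ of size $r$, let
\[
P=\Unif(A),\qquad Q=(1-\gamma)\,\Unif(A)+\gamma\,\Unif([2r]\setminus A).
\]
As $A$ varies, these pairs form one class $\Pi(P,Q)$. Answer ``second'' if some test sample is absent from the training sample of $P$. With $s$ samples, the two errors are at most $re^{-s/r}\le1/s$ and $e^{-3}$. Hence $D\le s$.

We have $M\le2U$, so~\eqref{eq:flat} applies. It gives the densities $1\pm\eps f_A$, where $\eps=\alpha\gamma$, and $f_A$ is $1$ on $A$ and $-1$ elsewhere. For independent uniform $A$ and $A'$, the quantity $\langle f_A,f_{A'}\rangle=\frac1r\sum_{i\in A'}f_A(i)$ is the mean of $r$ signs drawn without replacement from a balanced population. Its exponential moments are at most those for drawing with replacement~\cite[Theorem~4]{hoeffding}. Therefore
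\[
\E\exp\big(3N\eps^2\langle f_A,f_{A'}\rangle\big)\le\exp\big(9N^2\eps^4/(2r)\big)\le1.1
\]
for $N\le\sqrt r/(7\eps^2)$. Lemma~\ref{lem:second} gives $\Omega(s^{5/2}/(\alpha^2\sqrt{\log s}))$. \qed

\subsection{The hardest common part for weakly disjoint distributions}
We prove Theorem~\ref{thm:wd}(b). Let $N=N^*(\Delta)$ and $m=cN$, for a small constant $c\le1/36$. The disjoint parts of $P$ and $Q$ are the positive and negative parts of $\Delta$. Each has mass at most $1/2$. For every $j\ge1$, add $k_j=\lfloor m/4^{j+1}\rfloor$ common elements of probability $j/m$, which we call \emph{decoys of level $j$}. The decoys have total mass at most $1/9$. Put the remaining mass on one more common element.

Take Poisson samples as in Section~\ref{sec:sym}, and let $\cD$ be the multiset of nonzero signatures of the decoys.

\begin{lemma}\label{lem:decoy}
For every nonzero signature $\zeta$, the laws of $\cD$ and $\cD\cup\{\zeta\}$ are within total variation distance $2\cdot9^{|\zeta|}/\sqrt m$.
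\end{lemma}
\begin{proof}
Let $j=|\zeta|$ and $k=k_j$. The decoys of level $j$ have independent signatures with law $\omega=\Poi(j)^3$. Every signature $\xi$ with $|\xi|\le j$ has $\omega(\xi)\ge e^{-3j}j^{|\xi|}/|\xi|!\ge e^{-3j}$.

Insert such a $\xi$ at a uniform position among $k$ independent draws from $\omega$. The likelihood ratio of the result relative to $\omega^{k+1}$ is the number of copies of $\xi$ divided by $(k+1)\omega(\xi)$. Its variance is at most $1/((k+1)\omega(\xi))\le4^{j+1}e^{3j}/m$. So the result is within total variation distance $(2e^{3/2})^j/\sqrt m\le9^j/\sqrt m$ of $\omega^{k+1}$. Apply this to $\xi=\zeta$ and to $\xi=0$. Then forget the order and the zero signatures, and add the other levels, which are independent. \qed
\end{proof}

Suppose that $m\ge c_0D(\Pi(P,Q))$, so that~\eqref{eq:path} holds. Fix a disjoint element $i$, and let $\cS'$ be the multiset of nonzero signatures of all other elements. Then
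\begin{equation}\label{eq:diff}
G_i-G_*=\sum_{\xi\ne0}\Pr[\xi_i=\xi]\;\E\big[g(\cS'\cup\{\xi+\ee\})-g(\cS'\cup\{\xi,\ee\})\big].
\end{equation}
Compare both values of $g$ with $g(\cS')$. Three applications of Lemma~\ref{lem:decoy} bound the expectation, in absolute value, by
\[
2\,(9^{|\xi|+1}+9^{|\xi|}+9)/\sqrt m\le22\cdot9^{|\xi|}/\sqrt m .
\]
Put $x_i=N|\Delta_i|$. We have $\Pr[|\xi_i|=j]\le\Lambda_i^j/j!$ and $\Lambda_i\le2m|\Delta_i|=2cx_i$. Hence
\[
|G_i-G_*|\le\frac{22\,(e^{18cx_i}-1)}{\sqrt m}\le\frac{396\,c\,x_ie^{x_i/2}}{\sqrt m}.
\]
Since $x^2e^{x/2}=O(\cosh x-1)$ for $x\ge0$, inequality~\eqref{eq:path} gives
\[
\frac12\le\frac{396\,c^2}{\sqrt{cN}}\sum_ix_i^2e^{x_i/2}=O(c^{3/2}).
\]
This is false for small $c$. Therefore $D(\Pi(P,Q))>cN/c_0$. \qed

\paragraph{Proof of Corollary~\ref{cor:wd}}
Let $(P,Q)\in\cP$, $\Delta=P-Q$ and $m=c_0s$. Identity~\eqref{eq:diff} holds for any pair, and for a disjoint element it gives $|G_i-G_*|\le\Lambda_i\le2m|\Delta_i|$. So~\eqref{eq:path} implies $\ntwo\Delta\ge1/(2m)$. The pair $(P',Q')$ is weakly disjoint with difference $\alpha\Delta$. From $\cosh x-1\ge x^2/2$ we get
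\[
N^*(\alpha\Delta)\le\big(2/\ntwo{\alpha\Delta}^2\big)^{2/3}=O\big((s/\alpha)^{4/3}\big),
\]
and Theorem~\ref{thm:wd}(a) applies.

For tightness, let $P$ and $Q$ be uniform on disjoint sets of size $s^2$ in a large domain. Name the training sample that shares an element with the test sample, and guess if neither does. With $s$ samples the error tends to $1/(2e)$, so $D(\Pi(P,Q))\le s$ for large $s$. Let $\alpha\ge s^{-2}$ and $N=\frac12(s/\alpha)^{4/3}$. Then $N\alpha|\Delta_i|\le1$, and so
\[
\sum_i\big(\cosh(N\alpha\Delta_i)-1\big)\le2N^2\alpha^2/s^2\le\sqrt N .
\]
Thus $N^*(\alpha\Delta)\ge N$. The pair that Theorem~\ref{thm:wd}(b) provides for $\alpha\Delta$ is a contamination of $(P,Q)$ of the allowed kind. \qed

\section{Conclusions and Open Directions}
The most immediate question is whether Theorem~\ref{thm:mix} holds when the weight $\theta$ is unknown and may depend on the pair. Our comparison of channels needs a fixed reference law for the hidden labels, and that law depends on $\theta$. We have also not determined the optimal dependence on the error probability in the other theorems.

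Another direction is to extend Theorem~\ref{thm:wd} to common parts that may cover the disjoint elements. This would replace the worst-case bound of Theorem~\ref{thm:perm} by a formula for each difference $\Delta$. Finally, it would be useful to know for which classes, beyond those closed under relabeling, a common part also costs only polynomially more time.

\appendix
\section{From distinguishability to label tests}\label{app:label}
\noindent{\bf Proof of Lemma~\ref{lem:label}.}
Let $s=D_\delta(\cP)$, and fix $x\in[n]^m$. Given two labelings $\sigma$ and $\sigma'$, let $X$, $Y$ and $Z$ be the first $s$ points at which $(\sigma_i,\sigma'_i)$ equals $(0,0)$, $(1,1)$ and $(0,1)$, respectively. Let $F_x(\sigma,\sigma')$ be the probability that the algorithm answers ``first'' on $(X,Y,Z)$. Set it to $0$ if one of the three groups has fewer than $s$ points. With $\sigma'$ uniform, define
\[
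r_x(\sigma)=\E_{\sigma'}\big[1-F_x(\sigma,\sigma')+F_x(\sigma',\sigma)\big]\ge0,
\]
and let $\phi(x,\sigma)=\mathbf 1[r_x(\sigma)\le\eta]$.

Suppose that $(x,\sigma)$ is a labeled sample from $(P,Q)\in\cP$. In both calls $X$ comes from $P$ and $Y$ comes from $Q$. The test points come from $P$ in $F_x(\sigma,\sigma')$, and from $Q$ in $F_x(\sigma',\sigma)$. The size of each group is binomial with mean $m/4\ge2s$, so it is below $s$ with probability at most $e^{-m/32}$. Hence $\E\,r_x(\sigma)\le2\delta+6e^{-m/32}$, and Markov's inequality bounds the miss probability.

For the level, fix $x$, and let $\lambda$ be the uniform measure of $A=\{\sigma:r_x(\sigma)\le\eta\}$. Then
\[
\eta\lambda\ge\E\big[\mathbf 1_A(\sigma)\,r_x(\sigma)\big]
\ge\E\big[\mathbf 1_A(\sigma)\mathbf 1_A(\sigma')\big(1-F_x(\sigma,\sigma')+F_x(\sigma',\sigma)\big)\big]=\lambda^2,
\]
because the two terms with $F_x$ cancel by symmetry. So $\lambda\le\eta$. \qed

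\section{Proof from Subsection~\ref{sec:sym}}\label{app:sym}
\noindent{\bf Proof of Lemma~\ref{lem:sym}.}
Let $\rho_i$ be the law of $\xi_i$, and let $g^*(\cS)=g(\cS\cup\{\ee\})$. Define
\[
\psi_i(\xi)=\E[g\mid\xi_i=\xi]-\E g,\qquad\psi_i^*(\xi)=\E[g^*\mid\xi_i=\xi]-\E g^* .
\]
Let $v_i$ and $v_i^*$ be their second moments under $\rho_i$. The signatures are independent, so the $\psi_i(\xi_i)$ are the projections of $g-\E g$ onto mutually orthogonal subspaces. Hence $\sum_iv_i\le\mathrm{Var}\,g\le1/4$, and likewise $\sum_iv_i^*\le1/4$.

Since $g$ depends only on the multiset of signatures, $\E[g\mid\xi_i=\ee]=\E[g^*\mid\xi_i=0]$. Equivalently,
\begin{equation}\label{eq:fresh}
\psi_i(\ee)=\psi_i^*(0)+G_* .
\end{equation}
Note also that $mT_i\ge\tau m(p_i+q_i)\ge\tau\Lambda_i/2$.

We have $G_i=\sum_\xi\rho_i(\xi)\psi_i(\xi+\ee)$ and $\rho_i(0)=e^{-\Lambda_i}$. So~\eqref{eq:fresh} gives
\[
G_i-e^{-\Lambda_i}G_*=\rho_i(0)\psi_i^*(0)+\sum_{\xi\ne0}\rho_i(\xi)\psi_i(\xi+\ee).
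\]
The square of the first term is at most $v_i^*$. Let $\xi^{(3)}$ denote the third coordinate of $\xi$. By Cauchy--Schwarz, the square of the second term is at most
\[
v_i\sum_{\xi\ne0}\frac{\rho_i(\xi)^2}{\rho_i(\xi+\ee)}
=v_i\sum_{\xi\ne0}\rho_i(\xi)\,\frac{\xi^{(3)}+1}{mT_i}
\le v_i\,\frac{mT_i+\Lambda_i}{mT_i}\le\frac{3v_i}\tau ,
\]
where the sums run over the support of $\rho_i$. Thus the first sum in the lemma is at most $2\sum_i(v_i^*+3v_i/\tau)\le2/\tau$.

For the second inequality,~\eqref{eq:fresh} gives $\min\{\rho_i(0),\rho_i(\ee)\}\,G_*^2\le2v_i+2v_i^*$. Moreover,
\[
\min\{\rho_i(0),\rho_i(\ee)\}=e^{-\Lambda_i}\min(1,mT_i)\ge\frac\tau2\,e^{-\Lambda_i}\min(1,\Lambda_i).
\]
Summing over $i$ completes the proof. \qed

\end{document}
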